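# Minimax Design and Data Integration for Treatment Effects in the Wild

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace runs $J$ interacting interventions and wants the effect of each one while the others follow their usual, confounded assignment. The existing approach randomizes one intervention per unit and uses the results to de-bias observational estimates. We determine how well any experiment can do. Interactions and the dimension of the hidden confounder are unrestricted; assignments are assumed conditionally independent, with overlap, given the confounder. For every ellipsoidal bias model, quadratic loss and monotone cost, we show that the minimax risk over adaptive experiments on $n$ units equals the value of a classical linear design problem, up to a factor $\log^4 n$. Interactions add just one constraint: two independent sets of randomized interventions must satisfy $\mathbb E\,2^{|S\cap S'|}\le 2$. Without a bias model we find the exact rate, including logarithms. All effects can then be learned if and only if $n\gg J^{3/2}$, whereas randomizing one intervention per unit requires $n\gg J^2$. With a bias model on $p$ features, the total risk is at most of order $p^2/n$ up to logarithms, however large $J$ is.

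## 1 Introduction

Customers of an online marketplace see many advertising campaigns at once, and the effect of one campaign depends on which others are shown (Lin et al., 2019). Liu et al. (2026) therefore target the *average treatment effect in the wild*: the effect of switching one campaign on or off while the rest are assigned as usual. Their experiments randomize a single campaign per customer, which avoids bias from interactions but divides the sample among the campaigns. They compensate with observational estimates whose bias is modeled by campaign attributes, and they select the campaigns to test adaptively.

This leaves open **how much experimentation these effects require** and **which experiment attains that limit**. With arbitrary interactions, one randomization per customer may appear unavoidable. We show that under an overlap condition it is suboptimal by a polynomial factor in $J$, and we characterize what should replace it.

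Earlier work on data fusion covers de-biasing and shrinkage (Kallus et al., 2018; Rosenman et al., 2020), minimax estimation of one effect (Chen et al., 2021), and choice among experiments with a specified linear mean structure (Epanomeritakis and Viviano, 2025). In our problem the design itself creates bias, through the interactions. Shyamal et al. (2025) optimize random factorial designs under bounded interaction order. Cortez et al. (2022) extrapolate in the treatment probability under low-degree interference, an idea related to SIMEX (Cook and Stefanski, 1994). We borrow this extrapolation but assume no bound on the degree. Kandiros et al. (2026) and Karwa and Airoldi (2026) give minimax theories for the different problem of interference between units.

Our design constraint is the second-moment quantity of combinatorial testing (Addario-Berry et al., 2010). One step of our lower bound is a converse to the second-moment method. A comparison of that kind for Gaussian shifts appears in arXiv:2612.47594, Theorem 2. We prove the version we need directly.

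The paper has three main results. First, we characterize the minimax risk for every bias model, loss and cost in a broad class, and nearly attain it with a non-adaptive design and a linear shrinkage estimator. The class includes misspecified bias models and heterogeneous per-unit costs, two directions left open by Liu et al. Second, we find the exact rate when the bias is unrestricted. Third, we give explicit designs for regression bias models. Section 2 sets up the problem, Section 3 presents the method and its optimality, Section 4 treats regression bias models, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background

### 2.1 Notation and setup

Units are independent and identically distributed. Each has an observed context $X$, an unobserved confounder $U$, a natural assignment $A\in\{-1,1\}^J$, and potential outcomes $Y(a)$ for $a\in\{-1,1\}^J$. The value $1$ means on and $-1$ means off. Fix $\eta\in(0,1/2)$ and assume:

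* **(A1)** $|Y(a)|\le1$ for all $a$.
* **(A2)** Given $(X,U)$, the variables $A_1,\dots,A_J$ and the collection $\{Y(a)\}_a$ are mutually independent, and $\eta\le\Pr(A_j=1\mid X,U)\le1-\eta$.

The conditional independence in (A2) is the structure used in the simulations of Liu et al. Neither the dimension of $U$ nor the form of $a\mapsto Y(a)$ is restricted. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\eta$.

An *override* is a vector $z\in\{-1,0,1\}^J$, with support $S(z)$. The assignment $A^z$ equals $z$ on $S(z)$ and $A$ elsewhere. The effects in the wild are

$$\tau_j=\mathbb E\,Y(A^{e_j})-\mathbb E\,Y(A^{-e_j}),\qquad j=1,\dots,J .$$

The assumptions imply $\|\tau\|^2\le4/\eta$, so a total squared error of order one is trivial to achieve.

An *adaptive experiment* treats $n$ units in sequence. For unit $i$ it may inspect the past and $(X_i,A_i)$. It then chooses any assignment $a_i$, possibly at random, and observes $Y_i(a_i)$.

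Let $S_i$ be the set of coordinates on which $a_i$ and $A_i$ differ. A *cost* is a set function $c$ with values in $[0,\infty]$ that is nondecreasing under inclusion and has $c(\emptyset)=0$. We require $\mathbb E\sum_i c(S_i)\le n$. There are three main examples:

* $c\equiv0$ imposes no constraint.
* $c(S)=\sum_{j\in S}c_j$ gives campaign-specific prices, in units of the budget per customer.
* $c(S)=0$ for $|S|\le1$ and $c(S)=\infty$ otherwise gives the *single-override* experiments, which include those of Liu et al.

### 2.2 Observational bias and minimax risk

Let $\tau_{\mathcal O}\in\mathbb R^J$ be a functional of the observational law of $(X,A,Y(A))$, such as the limit of the doubly robust estimator. We assume only that it vanishes when $Y(A)$ is independent of $(X,A)$. A *bias model* states that

$$\tau_{\mathcal O}-\tau\in\mathcal B:=\{b\in\mathcal V:\ b^\top Qb\le1\},\tag{1}$$

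where $\mathcal V\subseteq\mathbb R^J$ is a subspace of dimension $d\ge1$ and $Q\succeq0$. The model of Liu et al. has $Q=0$, with $\mathcal V$ spanned by campaign features. Unrestricted bias corresponds to $Q=0$ and $\mathcal V=\mathbb R^J$.

For a weight matrix $D\succ0$, the minimax risk is

$$R_n=\inf\ \sup\ \mathbb E\,(\hat\tau-\tau)^\top D(\hat\tau-\tau).$$

The supremum is over all models satisfying (A1), (A2) and (1). The infimum is over adaptive experiments within budget and over estimators, both of which may use the exact observational law. Our lower bounds therefore hold for every observational sample size.

## 3 Proposed methods

### 3.1 Spread designs and an extrapolated shrinkage estimator

Let $\pi$ be a law on overrides that is symmetric under $z\mapsto-z$. Let $S$ and $S'$ be the supports of two independent draws. We call $\pi$ a *spread design*, and write $\pi\in\Pi$, if

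$$\mathbb E\,2^{|S\cap S'|}\le2\qquad\text{and}\qquad\mathbb E\,c(S)\le1 .\tag{2}$$

Its information matrix is $M=M_\pi=\mathbb E\,zz^\top$. Because

$$\mathbb E\,2^{|S\cap S'|}=1+\sum_{T\ne\emptyset}\pi(T\subseteq S)^2,\tag{3}$$

the set $\Pi$ is convex and compact.

Using $\pi$ directly would bias the estimates. Algorithm 1 instead applies a random fraction $t$ of each override and extrapolates to $t=0$.

> **Algorithm 1: Thinning and extrapolation.**
>
> Set $K=\lceil\log_4(n+1)\rceil$, $\bar t=\sqrt\eta/4$, and $t_l=\bar t\{1-\cos(l\pi/K)\}/2$ for $0\le l\le K$. Let $\nu_l$ be the weights satisfying $\sum_l\nu_lg(t_l)=g'(0)$ for all polynomials $g$ of degree at most $K$. Put $\kappa=\sum_l|\nu_l|$.
>
> For each unit $i$, independently:
> 1. Draw $z\sim\pi$, and independently draw $l$ with probability $|\nu_l|/\kappa$.
> 2. Keep each coordinate of $z$ independently with probability $t_l$, and set the others to zero.
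> 3. Apply the thinned override and observe $Y_i$.
> 4. Record $Z_i=2\kappa\,\mathrm{sign}(\nu_l)\,Y_i\,z$.
>
> Return $\bar Z=n^{-1}\sum_iZ_i$.

**Lemma 3.1.** *For every $\pi\in\Pi$, Algorithm 1 is within budget, and*

$$\mathbb E\,(\bar Z-M\tau)(\bar Z-M\tau)^\top\preceq\frac{640K^4}{\eta\,n}\,M .$$

Thus $\bar Z$ behaves like the sufficient statistic of a linear regression on $z$ with no interactions.

To bring in the observational data, let $\tau^\circ$ be the point of smallest norm in $\tau_{\mathcal O}-\mathcal B$. For a $J\times J$ matrix $B$, define the shrinkage estimator

$$\hat\tau_B=\tau^\circ+B(\bar Z-M\tau^\circ).\tag{4}$$

Let the columns of $\Phi\in\mathbb R^{J\times d}$ be a basis of $\mathcal V$ with $\Phi^\top(Q+I)\Phi=I$. We choose $\pi$ and $B$ by solving

$$r_n=\inf_{\pi\in\Pi}\ \inf_B\ \Big\{\tfrac1n\operatorname{tr}(DBM_\pi B^\top)+\big\|D^{1/2}(I-BM_\pi)\Phi\big\|_{\rm op}^2\Big\}.\tag{5}$$

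This is the classical criterion, variance plus worst-case squared bias, for a linear regression whose coefficient lies in the ellipsoid $\{\Phi u:\|u\|\le1\}$.

### 3.2 Optimality among adaptive designs

The harder direction is to show that the overlap constraint in (2) is necessary. For $G\succeq0$, put $\Lambda(G)=\max_{\pi\in\Pi}\operatorname{tr}(GM_\pi)$. The next lemma constructs models in which no assignment is much more informative in direction $G$ than a spread design.

**Lemma 3.2.** *There is an $\varepsilon\in(0,1)$, depending only on $\eta$, with the following property. For every $G\succeq0$ there are models $\{\mathbb P_\tau:\|\tau\|\le\varepsilon\}$ satisfying (A1) and (A2), with constant $X$ and outcomes in $\{-1,1\}$, such that:*

1. *the effect vector of $\mathbb P_\tau$ is $\tau$;*
2. *under every $\mathbb P_\tau$, $A$ is uniform and $Y(A)$ is an independent fair sign;*
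3. *the mean $m_\tau(A,a)=\mathbb E_\tau\{Y(a)\mid A\}$ is smooth in $\tau$ and satisfies $|m_\tau|\le1/2$. If $S=\{j:a_j\ne A_j\}$ has finite cost, then*
$$(\nabla_\tau m_\tau)^\top G\,\nabla_\tau m_\tau\lesssim\Lambda(G)\{1+c(S)\}.$$

In these models the outcome effectively tests whether the assignment is typical for the unit's hidden confounder. It responds to treatment only when the test is passed. The test is built from the dual of the design problem.

**Theorem 3.1.** *For all $n$ and $J$, every $D\succ0$, every bias model (1) and every cost $c$,*

$$r_n\ \lesssim\ R_n\ \lesssim\ r_n\log^4(n+1).$$

*The upper bound is attained by Algorithm 1 and estimator (4), for any $(\pi,B)$ within a factor of two of the infimum in (5).*

The proposed procedure is non-adaptive, linear in the experimental outcomes, and never inspects $A_i$. Adaptivity, nonlinear estimation and access to the natural assignment can therefore improve the worst-case risk by at most a polylogarithmic factor.

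The guarantee can also be met in all rounds at once. Run the procedure on consecutive blocks of sizes $1,2,4,\dots$ and report the estimate from the last completed block. After $n$ units that block has size $n'\ge n/4$, and $r_{n'}\le4r_n$.

### 3.3 The exact rate under unrestricted bias

**Theorem 3.2.** *Let $\mathcal B=\mathbb R^J$, $D=I$ and $c\equiv0$. For all $n$ and $J$,*

$$R_n\asymp\min\Big\{1,\ \frac{(JL)^{3/2}}{n},\ \frac{J^2}{n}\Big\},\qquad L=\log\Big(e+\frac n{J^{3/2}}\Big).$$

*For single-override experiments, $R_n\asymp\min\{1,J^2/n\}$.*

The threshold for consistency is thus $n\asymp J^{3/2}$. Above it, single overrides become rate-optimal only when $\log n\gtrsim J^{1/3}$.

The next result shows that the exponent 4 in Theorem 3.1 cannot be lowered below 3.

**Proposition 3.1.** *Let $\mathcal B$ consist of the constant vectors, and let $D=I$, $c\equiv0$, $n\ge2$ and $J\ge\log^3n$. Then $r_n\le4/n$ and $R_n\gtrsim(\log^3n)/n$.*

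## 4 Application to regression bias models

Let $\Psi\in\mathbb R^{J\times p}$ be a matrix of campaign features of rank $p$, and let $H$ be the orthogonal projection onto its columns. Take $D=I$, and allow misspecification of known size $\delta\ge0$:

$$\mathcal B=\{b:\|(I-H)b\|\le\delta\}.$$

The case $\delta=0$ is the model of Liu et al. When $c\equiv0$, the following three designs are spread.

* **Independent.** Override each campaign independently with probability $1/(2\sqrt J)$, with independent fair signs. Then $M=I/(2\sqrt J)$.
* **Feature-aligned.** Draw $v$ uniformly from an orthonormal basis of the feature space, and draw one fair sign $\sigma$. Independently for each $j$, set $z_j=\sigma\,\mathrm{sign}(v_j)$ with probability $|v_j|/2$ and $z_j=0$ otherwise. Then $M\succeq H/(4p)$.
* **Two-level.** Suppose the features are the indicators of a partition into $p$ categories. Activate each category independently with probability $1/(2\sqrt p)$ and give it an independent fair sign. In an active category of size $k$, override each campaign to that sign independently with probability $k^{-1/2}$. Then $M\succeq H/(2\sqrt p)$.

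**Corollary 4.1.** *Put $\mathfrak r(v)=\min\{1,\ \delta^2+v/n,\ J^{3/2}/n\}$. Take $c\equiv0$ in parts 1–3.*

1. *For every $\Psi$, $\ \mathfrak r(p^{3/2})\lesssim r_n\lesssim\mathfrak r\big(p\min\{p,\sqrt J\}\big)$.*
2. *For category indicators, $r_n\asymp\mathfrak r(p^{3/2})$.*
3. *Suppose $p\le J/4$ and $\Psi$ has independent standard normal entries. With probability at least $1-J^{-1}-e^{-J/32}$, $\ r_n\gtrsim\mathfrak r\big(p\min\{p/\log J,\sqrt J\}\big)$.*
4. *For single-override experiments,*
$$\min\Big\{1,\ \delta^2+\frac{p^2}{n\max_jH_{jj}},\ \frac{J^2}n\Big\}\lesssim r_n\lesssim\min\Big\{1,\ \delta^2+\frac{pJ}n,\ \frac{J^2}n\Big\}.$$

The table gives the resulting minimax risks for $\delta=0$, up to logarithmic factors and truncation at one.

| Bias model | Best single-override experiment | Best experiment |
|---|---|---|
| Unrestricted | $J^2/n$ | $J^{3/2}/n$ |
| $p$ Gaussian features | $pJ/n$ | $p\min\{p,\sqrt J\}/n$ |
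| $p$ categories of equal size | $pJ/n$ | $p^{3/2}/n$ |

For fixed $p$, the risk summed over all campaigns need not grow with $J$. The last two rows show that the rate depends on the geometry of the features as well as on their number.

With these designs one can use $(I-H)\hat\tau_{\mathcal O}+HM^+\bar Z$, where $\hat\tau_{\mathcal O}$ comes from a finite observational sample and $M^+$ is the pseudoinverse. The bound $\delta^2+v/n$ then acquires only an extra term of order $\mathbb E\|\hat\tau_{\mathcal O}-\tau_{\mathcal O}\|^2$.

Unequal loss weights lead to a cube-root rule in place of Neyman's square-root allocation.

**Corollary 4.2.** *Let $\mathcal B=\mathbb R^J$, $c\equiv0$, $D=\operatorname{diag}(d_j)$ and $n\ge J^{3/2}$. Then $r_n\asymp n^{-1}(\sum_jd_j^{2/3})^{3/2}$. This order is attained by independent overrides with probabilities proportional to $d_j^{1/3}$.*

## 5 Discussion

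Up to logarithms, arbitrary interactions and hidden confounding affect optimal design through the single constraint $\mathbb E\,2^{|S\cap S'|}\le2$. The gain over single overrides comes from the randomness already present in the natural assignment.

Some such randomness is necessary. If $A$ may be a deterministic function of $U$, then under unrestricted bias every experiment has risk at least of order $\min\{1,J^2/n\}$. This is shown after the proof of Theorem 3.2.

Several limitations remain. The worst-case logarithmic exponent in Theorem 3.1 is located only between 3 and 4. We treat $\eta$ as fixed, so we do not give sharp rates when exposures are rare. The constants in Algorithm 1 are large, and we make no claim about gains at a particular marketplace's sample size. Finally, problem (5) has exponentially many variables in general, although the designs of Section 4 require no optimization.

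# Appendix

## A Proofs of lemmas and theorems

We use the following minimax theorem (Sion, 1958). For a continuous convex–concave function on a product of two convex sets, one of them compact, the infimum and supremum may be exchanged. The symbol $\circ$ denotes the coordinatewise product.

### Proof of Lemma 3.1

The changed set is contained in $S(z)$, so the budget holds by monotonicity of $c$.

By Lagrange's formula, $\nu_l$ has sign $(-1)^{l+1}$. Apply the weights to the Chebyshev polynomial $T_K(1-2t/\bar t)$, which equals $(-1)^l$ at $t_l$. This gives $\kappa=2K^2/\bar t=8K^2/\sqrt\eta$.

Condition on $(X,U)$. Let $\chi_j(A_j)$ be the standardization of $A_j$, so that $|\chi_j(\pm1)|\le\eta^{-1/2}$. Set $\chi_j(0)=0$ and $\chi_T=\prod_{j\in T}\chi_j$. Expand $\mathbb E\{Y(a)\mid X,U\}=\sum_Tf_T\chi_T(a)$. Parseval's identity and (A2) give

$$\sum_Tf_T^2\le1,\qquad\mathbb E\{Y(A^z)\mid X,U\}=\sum_Tf_T\chi_T(z).\tag{6}$$

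Write $\chi_j(z_j)=\Delta_jz_j/2+\beta_j|z_j|$, where $|\Delta_j|\le2\eta^{-1/2}$ and $|\beta_j|\le\eta^{-1/2}$. The conditional effect of intervention $j$ is $\tilde\tau_j=f_{\{j\}}\Delta_j$, and $\tau=\mathbb E\tilde\tau$. In particular, $\|\tau\|^2\le4/\eta$.

After thinning at rate $t$, the conditional mean outcome is $\sum_kt^kg_k(z)$, where $g_k=\sum_{|T|=k}f_T\chi_T$. Symmetry of $\pi$ gives $\mathbb E_\pi zg_1(z)=M\tilde\tau/2$.

Fix $u\in\mathbb R^J$ and put $\mathcal K_k(z,z')=\sum_{|T|=k}\chi_T(z)\chi_T(z')$. Two applications of Cauchy–Schwarz give

$$\{\mathbb E_\pi\langle u,z\rangle g_k(z)\}^2\le\sum_{|T|=k}\{\mathbb E_\pi\langle u,z\rangle\chi_T(z)\}^2=\mathbb E\,\langle u,z\rangle\langle u,z'\rangle\mathcal K_k\le u^\top Mu\,(\mathbb E\mathcal K_k^2)^{1/2}.$$

With $O=|S\cap S'|$, we have $|\mathcal K_k|\le\eta^{-k}\binom Ok\le(2.5/\eta)^k\,1.4^O$. Since $1.4^2<2$, condition (2) gives $\mathbb E\mathcal K_k^2\le2(2.5/\eta)^{2k}$. Hence

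$$\bar t^{\,k}\,|\mathbb E_\pi\langle u,z\rangle g_k(z)|\le2^{1/4}2^{-k}(u^\top Mu)^{1/2}.$$

Among the powers $t^k$ with $k\le K$, the weights retain only $k=1$. Summing the terms with $k>K$ and averaging over $(X,U)$ gives

$$|\mathbb E\langle u,Z_i-M\tau\rangle|\le2^{5/4}\kappa\,2^{-K}(u^\top Mu)^{1/2}.$$

Also $\mathbb E\langle u,Z_i\rangle^2\le4\kappa^2u^\top Mu$. Since $4^{-K}\le1/n$, we obtain $\mathbb E\langle u,\bar Z-M\tau\rangle^2\le10\kappa^2u^\top Mu/n$. ∎

### Proof of Lemma 3.2

Put $\rho=1-2\eta$, $\mu=\rho/2$ and $\Lambda=\Lambda(G)$.

**Step 1: a dual certificate.** Let $\pi$ be any law on overrides of finite cost, and put $s^2=\sum_{T\ne\emptyset}\pi(T\subseteq S)^2$. Symmetrize $\pi$, give it weight $1/\{1+s+\mathbb E_\pi c(S)\}$, and put the remaining mass at $z=0$. By (3) the result lies in $\Pi$. Therefore

$$\mathbb E_\pi z^\top Gz\le\Lambda\{1+\mathbb E_\pi c(S)+s\}.$$

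Now $s$ is the maximum of $\sum_{T\neq\emptyset}\lambda_T\pi(T\subseteq S)$ over $\lambda\ge0$ with $\sum_T\lambda_T^2\le1$. By the minimax theorem, a single such $\lambda$ satisfies

$$z^\top Gz\le\Lambda\Big\{1+c(S)+\sum_{\emptyset\ne T\subseteq S}\lambda_T\Big\}\tag{7}$$

for every $z$ whose support $S$ has finite cost. Define

$$P_k(w)=\sum_{|T|=k}\lambda_T\prod_{j\in T}w_j,\qquad N(S)=\max\Big\{1,\ \max_{k\ge1}P_k(1_S)^{1/k}\Big\}.$$

Thin $z$ at rate $t=1/\{2N(S)\}$ and average (7) over the thinning. The left side is at least $t^2z^\top Gz$ by convexity. On the right, the cost does not increase and $\sum_kt^kP_k(1_S)\le1$. Thus

$$v^\top Gv\le4N(S)^2\Lambda\{2+c(S)\}\tag{8}$$

for every sign vector $v$ on $S$. By convexity, (8) holds for every $v\in[-1,1]^J$ supported on $S$.

**Step 2: a test.** Let $W^1,W^2\in\mathbb C^J$ have independent coordinates with density $e^{-|w|}/(2\pi)$. Each coordinate is rotation invariant and has second absolute moment 6. Let

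$$\mathcal A=\{(w^1,w^2):\ |P_k(w^r)|\le8^k\text{ for all }k\ge1,\ r=1,2\},$$

$$q(S)=\Pr\{(W^1+\mu1_S,\,W^2+\mu1_S)\in\mathcal A\}.$$

We claim that

$$q(\{j\})\ge\frac14\qquad\text{and}\qquad q(S)\le\frac{32}{\mu N(S)}.\tag{9}$$

Orthogonality gives $\mathbb E|P_k(W^1)|^2=6^k\sum_{|T|=k}\lambda_T^2$. Markov's inequality and a union bound then give $q(\emptyset)\ge1-12/64$. Shifting coordinate $j$ in both copies multiplies the density by at least $e^{-2\mu}\ge e^{-1}$. This proves the first claim.

The second claim is trivial if $N(S)=1$. Otherwise let $k$ attain $N(S)$. For fixed $W^1$, factor the following polynomial in $\zeta\in\mathbb C$:

$$P_k(\mu1_S+\zeta W^1)=\{\mu N(S)\}^k\prod_{l=1}^k(1-b_l\zeta),$$

where some $b_l$ may be zero. Let $\omega$ be a uniform angle. For any $b\in\mathbb C$ we have $|1-be^{i\omega}|\ge|\sin(\omega+\arg b)|$, and so $\mathbb E|1-be^{i\omega}|^{-1/2}\le2$. Hölder's inequality gives

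$$\mathbb E\prod_{l=1}^k|1-b_le^{i\omega}|^{-1/(2k)}\le2 .$$

The vector $e^{i\omega}W^1$ has the same law as $W^1$. By Markov's inequality,

$$\Pr\{|P_k(\mu1_S+W^1)|\le8^k\}\le2\,[8/\{\mu N(S)\}]^{1/2}.$$

Squaring, for the two independent copies, proves (9).

**Step 3: implementing the test with binary inputs.** Let $\mathbb E_S$ denote expectation over independent signs $x_j$ with mean $-\rho$ on $S$ and mean $\rho$ off $S$. For each $\alpha\in\mathbb R^J$ we construct $F_\alpha:\{-1,1\}^J\to\mathbb C$ with

$$|F_\alpha|\le\exp(10\|\alpha\|^2/\rho^2),\qquad\mathbb E_SF_\alpha=q(S)\exp\Big(i\sum_{j\in S}\alpha_j\Big).\tag{10}$$

The construction adds a phase to the simulation of a bounded likelihood ratio by a noisy bit (Kairouz et al., 2015). Similar phases are used in population recovery (Polyanskiy et al., 2017).

Let $\varphi_0$ be the density of $(W^1_j,W^2_j)$, and let $\varphi_1$ be its shift by $(\mu,\mu)$. Since $|\log(\varphi_1/\varphi_0)|\le2\mu$, we have $|\varphi_0-\varphi_1|\le\mu(\varphi_0+\varphi_1)$. For $x\in\{-1,1\}$ and $\omega\in\mathbb R$, put

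$$k_\omega(w\mid x)=\frac{\rho+x}{2\rho}\,\varphi_0(w)+e^{i\omega}\,\frac{\rho-x}{2\rho}\,\varphi_1(w).$$

Its average is $\varphi_0$ when $x$ has mean $\rho$, and $e^{i\omega}\varphi_1$ when $x$ has mean $-\rho$.

The function $k_0$ integrates to one and is at least $(\varphi_0+\varphi_1)/4$. Hence $k_\omega=k_0\{1+s(e^{i\omega}-1)\}$ for a real function $s$ with $|s|\le4/\rho$. Moreover,

$$|1+s(e^{i\omega}-1)|^2=1+2s(s-1)(1-\cos\omega)\le1+20\omega^2/\rho^2 .$$

It follows that $\int|k_\omega|\le\exp(10\omega^2/\rho^2)$. Therefore

$$F_\alpha(x)=\int_{\mathcal A}\prod_jk_{\alpha_j}(w_j\mid x_j)\,dw$$

satisfies (10). If $\mathcal A$ is replaced by the whole space, (10) holds with $q\equiv1$.

**Step 4: the models.** Let $U$ be uniform on $\{-1,1\}^J$. Let $A=U\circ\xi$, where the $\xi_j$ are independent signs of mean $\rho$, independent of $U$. Given a real function $F(a,x)$ with $|F|\le1/2$, set

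$$Y(a)=\mathrm{sign}\{F(a,a\circ U)-V\},$$

where $V$ is uniform on $[-1,1]$ and independent of $(U,\xi)$. Then (A1) and (A2) hold. Because $U$ is uniform, $\xi$ is independent of $A$. Since $a\circ U=a\circ A\circ\xi$,

$$\mathbb E\{Y(a)\mid A\}=\mathbb E_SF(a,\cdot),\qquad S=\{j:a_j\ne A_j\}.\tag{11}$$

For $\|\theta\|\le1$, take $F(a,x)=\gamma\operatorname{Im}F_{\theta\circ a}(x)$ with $\gamma=\frac12e^{-10/\rho^2}$. By (10) and (11), the mean outcome is

$$m=\gamma\,q(S)\sin\Big(\sum_{j\in S}\theta_ja_j\Big).$$

It vanishes when $a=A$, which proves part 2.

Of the two assignments $A^{\pm e_j}$, one is $A$. The other has $S=\{j\}$ and enters $\tau_j$ with sign $a_j$. Hence $\tau_j=\gamma q(\{j\})\sin\theta_j$.

Put $\varepsilon=\gamma/8$. For $\|\tau\|\le\varepsilon$, set $\theta_j=\arcsin[\tau_j/\{\gamma q(\{j\})\}]$. By (9), $|\sin\theta_j|\le4|\tau_j|/\gamma\le1/2$ and $\|\theta\|\le\pi/4$. This proves part 1.

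Finally, $\partial m/\partial\tau_j=0$ for $j\notin S$, while for $j\in S$,

$$\Big|\frac{\partial m}{\partial\tau_j}\Big|\le\frac{q(S)}{q(\{j\})\cos\theta_j}\le5q(S)\le\frac{160}{\mu N(S)}.$$

Combining this with (8) cancels $N(S)$ and proves part 3. ∎

### Proof of Theorem 3.1

**Upper bound.** Both $\tau$ and $\tau^\circ$ lie in $\tau_{\mathcal O}-\mathcal B$, and $\|\tau^\circ\|\le\|\tau\|$. So $\tau-\tau^\circ\in2\mathcal B$ and $\|\tau-\tau^\circ\|^2\le16/\eta$. It follows that $\tau-\tau^\circ=\Phi u$ with $\|u\|^2\le4+16/\eta$. Now

$$\hat\tau_B-\tau=B(\bar Z-M\tau)-(I-BM)\Phi u .$$

By Lemma 3.1, the risk is at most a universal constant times $K^4/\eta$ times the criterion in (5).

**Lower bound, Step 1: choosing $G$.** Put $\tilde D=\Phi^\top D\Phi$. For a $d\times d$ matrix $\Sigma\succ0$,

$$\inf_B\Big[\tfrac1n\operatorname{tr}(DBMB^\top)+\operatorname{tr}\{D(I-BM)\Phi\Sigma\Phi^\top(I-BM)^\top\}\Big]=\operatorname{tr}(\tilde D\Gamma)=:\mathcal F(M,\Sigma),\tag{12}$$

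where $\Gamma=(n\Phi^\top M\Phi+\Sigma^{-1})^{-1}$. Indeed, the objective is convex in $B$ and stationary at $B=n\Phi\Gamma\Phi^\top$. The left side of (12) shows that $\mathcal F$ is concave in $\Sigma$. The right side shows that it is convex in $M$.

Let $\mathcal S=\{\Sigma\succeq I/d:\operatorname{tr}\Sigma\le2\}$. Every $E\succeq0$ satisfies $\|E\|_{\rm op}\le\max_{\mathcal S}\operatorname{tr}(E\Sigma)$. Two applications of the minimax theorem give

$$r_n\le\min_{\pi\in\Pi}\max_{\Sigma\in\mathcal S}\mathcal F(M_\pi,\Sigma)=\max_{\Sigma\in\mathcal S}\min_{\pi\in\Pi}\mathcal F(M_\pi,\Sigma)=:\mathcal F_* .$$

Fix a maximizing $\Sigma$, a minimizing $M_*$ for it, and the corresponding $\Gamma$. Set $G=\Phi\Gamma\tilde D\Gamma\Phi^\top$. The gradient of $\mathcal F$ in $M$ at $M_*$ is $-nG$, so first-order optimality gives $\Lambda(G)=\operatorname{tr}(GM_*)$. Therefore

$$\mathcal F_*=\operatorname{tr}(\Gamma\tilde D\Gamma\,\Gamma^{-1})=n\Lambda(G)+\operatorname{tr}(\Gamma\tilde D\Gamma\Sigma^{-1}).\tag{13}$$

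**Lower bound, Step 2: the van Trees argument** (Gill and Levit, 1995). Use the models of Lemma 3.2 for this $G$, with $\tau=\Phi u$. Let $\sigma_l$ be the eigenvalues of $\Sigma$. In an eigenbasis, give the coordinates of $u$ independent densities $h_l^{-1}\cos^2(\pi u_l/2h_l)$ on $[-h_l,h_l]$, where $h_l^2=\varepsilon^2\sigma_l/2$.

This prior has information matrix $I_0=2\pi^2\varepsilon^{-2}\Sigma^{-1}$. On its support, $\|\tau\|\le\|u\|\le\varepsilon$. Also $\tau_{\mathcal O}=0$ and $-\Phi u\in\mathcal B$, so the models satisfy (1).

The observational law, the law of each $A_i$ and the assignment rule do not depend on $u$. The score $s$ of the joint density of $u$ and the data is therefore the prior score plus $\sum_i\nabla_u\log(1+Y_im_i)$, where $m_i=m_\tau(A_i,a_i)$. The terms of the sum are martingale differences given $u$. Their conditional second moments are $\Phi^\top\nabla m_i\nabla m_i^\top\Phi/(1-m_i^2)$, with gradients taken in $\tau$.

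Integration by parts gives $\mathbb E(\hat\tau-\Phi u)s^\top=\Phi$. Hence $\mathbb E(\hat\tau-\tau)^\top D\Phi\Gamma s=\operatorname{tr}(\tilde D\Gamma)$, and Cauchy–Schwarz yields

$$\mathbb E(\hat\tau-\tau)^\top D(\hat\tau-\tau)\ \ge\ \frac{\{\operatorname{tr}(\tilde D\Gamma)\}^2}{\frac43\sum_i\mathbb E\,\nabla m_i^\top G\nabla m_i+\operatorname{tr}(\Gamma\tilde D\Gamma I_0)} .\tag{14}$$

By Lemma 3.2 and the budget constraint, the sum is $\lesssim n\Lambda(G)$. By (13), the denominator is $\lesssim\mathcal F_*$. The numerator is $\mathcal F_*^2$, so $R_n\gtrsim\mathcal F_*\ge r_n$. ∎

The derivation of (14) is valid for any $\Gamma\succ0$, with $G=\Phi\Gamma\tilde D\Gamma\Phi^\top$. We use it again below with other families and other $\cos^2$ priors.

### Proof of Theorem 3.2

**Upper bound.** The estimator $0$ has risk at most $4/\eta$. If $z$ is uniform on $\{\pm e_j\}$, then $2JYz$ is unbiased, and its sample mean has risk at most $4J^2/n$. For the middle term, put $K=\lceil2L\rceil$. We may assume $K\le J$, since otherwise $J^2\lesssim(JL)^{3/2}$.

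Override each coordinate independently with probability $t$, with independent fair signs. By (6), $\mathbb E(2Yz/t)=\sum_{k\ge0}t^kv_k$, where

$$v_{k,j}=\mathbb E\Big[\Delta_j\sum_{T\ni j,\ |T|=k+1}f_T\prod_{i\in T\setminus j}\beta_i\Big].$$

Thus $v_0=\tau$. Cauchy–Schwarz and Parseval give $\|v_k\|^2\le4\eta^{-k-1}(k+1)\binom Jk$.

Put $t_*=\frac16\sqrt{\eta K/J}$. Since $k+1\le2^k$ and $\binom Jk\le(eJ/k)^k$, we have $t_*^k\|v_k\|\lesssim2^{-k}$ for $k\ge K$.

Bernstein's inequality states that a polynomial $f$ of degree at most $m$ satisfies $|f'(0)|\le(m/b)\max_{[-b,b]}|f|$. Apply it to $f(s)=sg(s^2)$, where $\deg g<K$:

$$|g(0)|\le2Kt_*^{-1/2}\max_{0\le t\le t_*}|\sqrt t\,g(t)|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $(0,t_*]$ with total variation $\|\nu\|\le2Kt_*^{-1/2}$ and $\int\sqrt t\,g\,d\nu=g(0)$ for all such $g$.

For each unit, draw $t$ from $|\nu|/\|\nu\|$ and record $\pm2\|\nu\|Yz/\sqrt t$, using the sign of $\nu$ at $t$. The bias has norm $\lesssim K2^{-K}$. The expected squared norm is at most $4J\|\nu\|^2\lesssim(JK)^{3/2}$. Since $K^24^{-K}\lesssim e^{-L}\le J^{3/2}/n$, the sample mean has risk $\lesssim(JL)^{3/2}/n$.

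**Lower bound.** Fix an integer $K\ge1$ and write $\operatorname{sinc}x=\sin x/x$. Following Ingham (1934), let

$$h_0(v)=\prod_{l\ge1}\operatorname{sinc}(l^{-4/3}v/4).$$

This function is entire of exponential type at most 1, and $|h_0|\le1$ on $\mathbb R$. Counting the factors whose argument is at least $e$ in absolute value gives $|h_0(v)|\le\exp\{1-(|v|/4e)^{3/4}\}$ on $\mathbb R$. Put

$$h(v)=\operatorname{sinc}^2(K\sqrt v)\,h_0(v)^K .$$

The first factor is entire and bounded by $e^{2K\sqrt{|v|}}$. So $h$ has exponential type at most $K$ and is real on $\mathbb R$. It satisfies $|h(v)|\le C^Ke^{-\sqrt{|v|}}$ there, for a universal constant $C$.

By the Paley–Wiener theorem, an entire function of type at most $K$ that is square integrable on $\mathbb R$ has Fourier transform supported in $[-K,K]$. After enlarging $C$,

$$h(v)=\int_{-K}^Ke^{iv\omega}\hat h(\omega)\,d\omega,\qquad\int|\hat h|\le C^K .$$

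Let $b=(KJ)^{-1/2}$ and $q_K(k)=h\{b(k-1)\}$. Then $q_K(1)=1$. Since $|h(v)|\le\min\{1,1/(K^2v)\}$ for $v\ge0$, we have for all $k\ge1$

$$|q_K(k)|\le1,\qquad k\,|q_K(k)|\le\Lambda_K:=1+\sqrt J/K^{3/2}.\tag{15}$$

Take $F_\alpha$ from (10) with $q\equiv1$. For $\|\theta\|\le1$, use Step 4 of the proof of Lemma 3.2 with

$$F(a,x)=\gamma_K\operatorname{Im}\int_{-K}^Ke^{-ib\omega}F_{b\omega\mathbf 1+\theta\circ a}(x)\,\hat h(\omega)\,d\omega .$$

Here $\|b\omega\mathbf 1+\theta\circ a\|^2\le2K+2$. Hence $|F|\le1/2$ if $\gamma_K=e^{-C_1K}$, for a suitable $C_1$ depending only on $\eta$. By (11), the mean outcome is

$$m=\gamma_K\,q_K(|S|)\sin\Big(\sum_{j\in S}\theta_ja_j\Big).$$

As before, the observational law does not depend on $\theta$, and now $\tau_j=\gamma_K\sin\theta_j$. Every $\tau$ with $\|\tau\|\le\gamma_K/2$ is realized. On that ball,

$$|\partial m/\partial\tau_j|\le2|q_K(|S|)|\,1_{j\in S}.\tag{16}$$

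By (15), $\|\nabla m\|^2\le4\Lambda_K$. Apply (14) with $\Phi=D=\Gamma=I$ and prior half-widths $\gamma_K/(2\sqrt J)$:

$$R_n\gtrsim\frac{J^2}{n\Lambda_K+J^2\gamma_K^{-2}}\gtrsim\min\Big\{e^{-2C_1K},\ \frac{(JK)^{3/2}}n,\ \frac{J^2}n\Big\}.$$

Choose $K=\lceil L/(4C_1)\rceil$, so that $K\asymp L$. Then

$$e^{-2C_1K}\gtrsim e^{-L/2}=(e+n/J^{3/2})^{-1/2}\gtrsim\min\{1,(JL)^{3/2}/n\},$$

which gives the stated bound.

For single-override experiments take $K=1$. Then $\|\nabla m\|^2\le4$, and (14) gives $R_n\gtrsim\min\{1,J^2/n\}$. ∎

**Deterministic assignment.** For the claim in Section 5, let $U=A$ be uniform. Let $Y(a)$ be a sign with mean $a_j\tau_j$ if $a$ differs from $A$ exactly in coordinate $j$, and mean zero otherwise. The effect vector is $\tau$, and the observational law does not depend on $\tau$. Every assignment has $\|\nabla m\|^2\le1$. Inequality (14), with prior half-widths $1/(2\sqrt J)$, gives a lower bound of order $\min\{1,J^2/n\}$.

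### Proof of Proposition 3.1

Here $\Phi=\mathbf 1/\sqrt J$. The feature-aligned design with $B=HM^+$ gives $r_n\le4/n$, as shown in the proof of Corollary 4.1.

For the lower bound, restrict the family from Theorem 3.2 to $\tau=\Phi u$ with $|u|\le\gamma_K/2$. By (15) and (16), $(\Phi^\top\nabla m)^2\le4\Lambda_K^2/J$. So (14) gives

$$R_n\gtrsim\min\{e^{-2C_1K},\ J/n,\ K^3/n\}.$$

Take $K=\lceil(\log n)/(4C_1)\rceil$. Each of the three terms is then $\gtrsim(\log^3n)/n$. ∎

## B Proofs for Section 4

### Proof of Corollary 4.1

**The designs.** For the independent design, $\mathbb E\,2^{|S\cap S'|}=(1+1/4J)^J\le e^{1/4}$. For the feature-aligned design, given the two basis vectors $v$ and $v'$, it equals $\prod_j(1+|v_jv'_j|/4)\le e^{1/4}$. For the two-level design with category sizes $k_g$, it equals

$$\prod_g\Big[1+\frac{(1+1/k_g)^{k_g}-1}{4p}\Big]\le e^{(e-1)/4}<2 .$$

The stated lower bounds on $M$ follow from Jensen's inequality, conditioning on the basis vector or the active categories and on the signs.

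**Upper bounds.** Suppose $M\succeq wH$ with $w>0$. Then $B=HM^+$ satisfies $BM=H$ and $\operatorname{tr}(BMB^\top)=\operatorname{tr}(HM^+H)\le p/w$. Hence

$$r_n\le\delta^2+\frac p{wn}.$$

If $M=wI$, then $B=M^{-1}$ gives $r_n\le J/(wn)$. The choice $B=0$ gives $r_n\le1$. All the upper bounds follow from the three designs and from the uniform single-override design, which has $M=I/J$.

**Lower bounds.** Suppose that $\{\Phi u:\|u\|\le1\}$ contains the ball of radius $s$ in the range of a rank-$k$ orthogonal projection $H'$. Bound the worst-case squared bias below by its average over the corresponding sphere. Then (12) and the arithmetic–harmonic mean inequality give

$$r_n\ge\frac{k^2}{n\Lambda(H')+k^2/s^2}.$$

We may take $H'=H$ with $s=1$. When $\delta>0$ we may also take $H'=I$ with $s^2=\min\{1,\delta^2\}/2$. The larger of the two bounds gives

$$r_n\gtrsim\min\Big\{1,\ \delta^2+\frac{p^2}{n\Lambda(H)},\ \frac{J^2}{n\Lambda(I)}\Big\}.$$

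It remains to bound $\Lambda(H)$ and $\Lambda(I)$. For single overrides, $\Lambda(I)\le1$ and $\Lambda(H)\le\max_jH_{jj}$. This proves part 4.

For any spread design, (3) gives $\mathbb E|S|\le\sqrt J$, so $\Lambda(I)\le\sqrt J$. The overlap $O=|S\cap S'|$ is an integer and so satisfies $O^2\le\frac43(2^O-1)$. Therefore

$$\|M\|_F^2=\mathbb E\langle z,z'\rangle^2\le\mathbb EO^2\le\frac43,\qquad\Lambda(H)\le\sqrt{4p/3}.$$

This proves parts 1 and 2.

For part 3, $\|\Psi^\top z\|^2/|S|$ is $\chi^2_p$ for each $z\ne0$, and $\Pr(\chi_p^2\ge2p+3x)\le e^{-x}$ (Laurent and Massart, 2000). There are at most $(2J)^k$ overrides with $|S|=k$. Taking $x=2k\log(2J)$, the total failure probability is at most $1/J$.

The smallest singular value of $\Psi$ is at least $\sqrt J-\sqrt p-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt J/4$. On both events, every $z$ satisfies

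$$z^\top Hz\le\frac{16|S|\{2p+6|S|\log(2J)\}}J .$$

Finally, $\mathbb E|S|^2=\sum_{i,j}\pi(i,j\in S)\le J(\mathbb EO^2)^{1/2}\le2J$. Hence $\Lambda(H)\lesssim p/\sqrt J+\log J$. ∎

### Proof of Corollary 4.2

Put $s=(\sum_jd_j^{2/3})^{1/2}$. Independent overrides with fair signs and probabilities $w_j=d_j^{1/3}/(2s)$ are spread, since $\prod_j(1+w_j^2)\le e^{1/4}$. With $B=M^{-1}$ they give $r_n\le2s^3/n$.

Conversely, (12) with $\Sigma=I/J$ gives

$$r_n\ge\min_{\pi\in\Pi}\operatorname{tr}\{D(nM+JI)^{-1}\}\ge\min_{\pi\in\Pi}\frac1n\sum_j\frac{d_j}{M_{jj}+J/n}.$$

By (3) and $n\ge J^{3/2}$, the vector of denominators has Euclidean norm at most 2. Hölder's inequality then bounds the sum below by $s^3/2$. ∎
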